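# A hierarchical Majorize-Minimize algorithm for near-global non-convex regularization, with application to finely sampled tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares criteria on images with $N=n^2$ pixels and gray levels $\{0,\dots,q\}$, penalized by a non-convex function of the differences between adjacent pixels. We construct a Majorize-Minimize algorithm whose majorants are minimized globally by dynamic programming, even when the observation operator $H$ couples all pairs of pixels. It applies when $H^\top H$ is a smooth, elliptic, multiscale kernel up to a remainder of relative size $\eta$. If $\varepsilon+\eta\le 1/8$, logarithmically many iterations bring the criterion within a factor $1+20(\varepsilon+\eta)$ of its global minimum, from any initialization.

Each iteration is polynomial in $qN$. The degree depends on $\varepsilon$, on the constants of the kernel, and on a constant of the potential, which equals $1$ for the $\ell_0$ penalty and is at most $q^2$ for the usual $\ell_2$-$\ell_0$ penalties. For the Radon transform with $M$ equispaced angles and detector bins of width $h$, the assumptions hold with $\eta=O(n/M+h)$ when this quantity is small. In particular, fully sampled $\ell_0$-regularized tomography admits a polynomial-time approximation scheme. The degree of the polynomial is much too large for practical use.

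## 1 Context

### 1.1 Penalized optimization problem

An image is indexed by $\Omega=\{0,\dots,n-1\}^2$, with $n\ge2$ and $N=n^2$. It is observed through $y=H\overline x+w$, where $H\in\mathbb R^{Q\times N}$ and $w$ is a noise vector. Let $\mathcal E$ be the set of edges $e=(e^-,e^+)\in\Omega^2$ such that $e^+-e^-\in\{(1,0),(0,1)\}$, and set $V_ex=x_{e^+}-x_{e^-}$. We wish to minimize

$$
G(x)=\tfrac12\|Hx-y\|^2+\Psi(x),\qquad \Psi(x)=\sum_{e\in\mathcal E}\psi(V_ex),
$$

over $\mathcal X=\{0,\dots,q\}^\Omega$, with $q\ge1$. Continuous gray levels are treated in Remark 1.

### 1.2 Examples of regularization functions

For $\lambda>0$ and $\delta>0$, the potentials compared in [Chouzenoux12] are

$$
\lambda\Big(\sqrt{1+t^2/\delta^2}-1\Big),\qquad \frac{\lambda t^2}{2\delta^2+t^2},\qquad \lambda\min\Big(\frac{t^2}{2\delta^2},1\Big). \tag{1}
$$

The last two are $\ell_2$-$\ell_0$ functions. As $\delta\to0$, they tend to the $\ell_0$ (Potts) penalty, equal to $\lambda$ if $t\ne0$ and to $0$ if $t=0$.

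### 1.3 Which guarantees?

Chouzenoux, Pesquet and Repetti [Chouzenoux12] prove that their Majorize-Minimize (MM) memory gradient method converges to a critical point; see also [Chouzenoux13]. In denoising, they compare it with combinatorial methods. In tomography, they compare it only with other descent methods.

This difference reflects a gap in the theory. For a pixelwise data term and a metric potential, graph cuts come within a known factor of the global minimum [Boykov01]. Decomposition schemes [Baker94, Jung09] rely on short-range interactions. For the Radon transform, whose Gram matrix is dense and not summable, the available non-convex solvers are local [Storath15, Kiefer21, Merino26]. The recovery guarantees of [Xu21] require a restricted isometry property, and the problem with an arbitrary operator is NP-hard [Alexeev10]. We know of no earlier polynomial-time approximation scheme for non-convex regularized tomography.

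This paper provides:

- a family of quadratic majorants of a non-local data term, each compatible with dynamic programming, whose average is nearly tight (Lemma 1);
- an MM algorithm that approaches the global minimum, under Assumptions 1 and 2 below (Theorem 1);
- a verification of these assumptions for finely sampled parallel-beam tomography (Theorem 2).

The random dissection and the patching argument of Lemma 2 are adapted from Arora's scheme for the traveling salesman problem [Arora98]. Lemma 1 borrows the scale-by-scale compression of singular kernels from [Beylkin91] and the averaging over dyadic grids from [Nazarov03]. What is new there is a one-sided bound, valid for every grid, that leaves only a bounded number of interface variables per cell.

Section 2 states the assumptions. The algorithm is built in Section 3 and analyzed in Section 4. Section 5 deals with tomography.

## 2 Considered class of criteria

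**Assumption 1.** The function $\psi\colon\mathbb R\to[0,+\infty)$ satisfies one of the following.

- **(P)** $\psi(0)=0$ and $\psi_{\min}>0$. Here $\psi_{\min}$ and $\psi_{\max}$ are the extreme values of $\psi$ on the nonzero integers of $[-q,q]$.
- **(S)** $\psi$ is differentiable, with an $\omega$-Lipschitzian derivative.

Set $\zeta=\psi_{\min}$ in case (P) and $\zeta=0$ in case (S). Let $\|Vd\|_0$ be the number of edges such that $V_ed\ne0$. Differences between images are measured by

$$
\Delta(d)=\|Hd\|^2+\zeta\|Vd\|_0 .
$$

Since $\zeta\|V(x-z)\|_0\le\Psi(x)+\Psi(z)$, we have

$$
(\forall x,z\in\mathcal X)\qquad \Delta(x-z)\le4\big(G(x)+G(z)\big). \tag{2}
$$

Vectors on $\Omega$ are extended by zero to $\mathbb Z^2$. Let $b_j$ be the averaging filter on a square of side $2^j$.

**Assumption 2.** We are given an integer $L$ with $n\le2^L\le8n$, a number $\vartheta\in[2,4)$, and nonnegative weights $w_0,\dots,w_L$ with $w_0>0$ and $w_{j+1}\le\vartheta w_j$. We are also given symmetric kernels $K_0,\dots,K_L$ on $\mathbb Z^2\times\mathbb Z^2$ and constants $\kappa\ge1$, $\nu\ge0$, $\eta\ge0$, with the following properties.

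1. *Smoothness.* $K_j(i,i')=0$ if $\|i-i'\|_\infty>2^{j+1}$. Moreover, for $|\alpha|,|\alpha'|\le1$,
$$|\partial_i^\alpha\partial_{i'}^{\alpha'}K_j|\le w_j2^{-j(2+|\alpha|+|\alpha'|)},$$
where $\partial$ denotes forward differences.
2. *Remainder.* The matrix $H^\top H-\sum_jK_j$, indexed by $\Omega$, has spectral norm at most $\nu$.
3. *Ellipticity.* For every $d\in\{-q,\dots,q\}^\Omega$,
$$
\mathcal N(d):=\sum_{j=0}^Lw_j\|b_j*d\|^2\le\kappa\Delta(d),\qquad \nu\|d\|^2\le\eta\Delta(d).
$$

Denoising corresponds to $K_0=I$, $w_0=\kappa=4$ and $\eta=0$, with the other kernels and weights equal to zero. Tomography will correspond to weights proportional to $2^j$. In all cases,

$$
(\forall d\in\{-q,\dots,q\}^\Omega)\qquad w_0\|d\|^2\le\mathcal N(d)\le\kappa\Delta(d). \tag{3}
$$

The constant of the potential is $c=\psi_{\max}/\psi_{\min}$ in case (P) and $c=\omega/w_0$ in case (S). The $\ell_0$ penalty has $c=1$. The three potentials (1) satisfy (P) with $c\le q^2$ for all $\lambda$ and $\delta$, because $\psi(\sqrt{\cdot})$ is concave and nondecreasing. The first two also satisfy (S) with $\omega=\lambda/\delta^2$.

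Below, $\gamma=\sqrt\vartheta/2<1$, and $C,C_0,C_1$ denote computable constants depending only on $\vartheta$. Costs count arithmetic operations and evaluations of $\psi$ and $\psi'$, once $H^\top H$, $H^\top y$ and $\|y\|^2$ have been formed.

## 3 Proposed algorithm

### 3.1 Random dissection

Fix integers $a\ge1$ and $r\ge4$, and set $T=L+3a$. For a shift $\tau\in\mathcal T=\{0,\dots,2^T-1\}^2$, the *cells of level* $\ell$ are the sets

$$\{i\in\mathbb Z^2:\lfloor(i+\tau)/2^\ell\rfloor=u\},\qquad u\in\mathbb Z^2 .$$

The cell of level $T+1$ with $u=0$ contains $\Omega$ and is called the root. The symbol $\mathbb E$ denotes the mean over $\tau\in\mathcal T$.

Let $P_\ell$ be the orthogonal projection that averages over each cell of level $\ell$. Then $P_0=I$, and

$$
(\forall\ell\le T)\qquad \mathbb E\|P_\ell d\|^2=\|b_\ell*d\|^2. \tag{4}
$$

The *signature* of $d$ on a cell of level $\ell$ is the list of the sums of $d$ over its subcells of level $\max(\ell-4a,0)$. It has at most $256^a$ entries. A quadratic form is *hierarchical* if it is a sum of terms, each depending only on the signature of $d$ on one cell of level at most $T$.

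### 3.2 Quadratic tangent majorant function

**Lemma 1.** *Under Assumption 2, one can construct hierarchical quadratic forms $(A_\tau)_{\tau\in\mathcal T}$ such that, for every $d\in\mathbb R^\Omega$,*

$$
(\forall\tau\in\mathcal T)\quad A_\tau(d)\ge\|Hd\|^2,\qquad\quad
\mathbb E A_\tau(d)\le\|Hd\|^2+2C_1\gamma^a\mathcal N(d)+2\nu\|d\|^2 .
$$

*Proof.* **Step 1: coarsening each kernel.** Fix $j$. Set $D_l=P_l-P_{l+1}$ for $l<j$, and $D_j=P_j$. These orthogonal projections sum to $I$, and $\|D_ld\|\le\|P_ld\|$. We claim that

$$
(\forall l,l'\le j)\qquad\|D_lK_jD_{l'}\|\le Cw_j2^{l+l'-2j}. \tag{5}
$$

For $l,l'<j$, we have $D_l=D_l(I-P_{l+1})$, so it suffices to bound $(I-P_{l+1})K_j(I-P_{l'+1})$. Its entry $(i,i')$ is an average of the quantities

$$K_j(i,i')-K_j(v,i')-K_j(i,v')+K_j(v,v'),$$

where $v$ ranges over the cell of level $l+1$ containing $i$, and $v'$ over the cell of level $l'+1$ containing $i'$. Each quantity is a sum of at most $2^{l+2}2^{l'+2}$ mixed differences. The entry is therefore at most $16w_j2^{l+l'-4j}$ in modulus, and it vanishes if $\|i-i'\|_\infty>2^{j+2}$. Schur's test gives (5). When $l=j$ or $l'=j$, omit the corresponding factor $I-P$ and use differences of lower order.

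Set $m_j=\max(j-a,0)$ and $s_l=\sqrt{w_l}\,\|P_ld\|$. We have $P_{m_j}=\sum_{l=m_j}^jD_l$ and $w_j\le\vartheta^{j-l}w_l$. Hence (5) yields

$$
\big|d^\top(K_j-P_{m_j}K_jP_{m_j})d\big|\le2C\Big(\sum_{0\le l<j-a}\gamma^{j-l}s_l\Big)\Big(\sum_{0\le l\le j}\gamma^{j-l}s_l\Big).
$$

Sum over $j$, then apply the Cauchy-Schwarz inequality and Young's convolution inequality. With $C_0=2C(1-\gamma)^{-2}$, we obtain

$$
\sum_{j=0}^L\big|d^\top(K_j-P_{m_j}K_jP_{m_j})d\big|\le C_0\gamma^a\sum_{l=0}^Lw_l\|P_ld\|^2. \tag{6}
$$

**Step 2: removing interactions across large cells.** Let $\widehat K_j$ be obtained from $K_j$ by setting to zero the entries that link different cells of level $j+3a$. Let $Z_j$ be the union of the cells of level $j+1$ that touch the border of their ancestor of level $j+3a$.

The kernel $K_j-\widehat K_j$ is supported in $Z_j\times Z_j$. By Schur's test, its norm is at most $25w_j$. Thus

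$$
\big|d^\top P_{m_j}(K_j-\widehat K_j)P_{m_j}d\big|\le25w_j\|1_{Z_j}P_{m_j}d\|^2. \tag{7}
$$

Condition on $\tau$ modulo $2^{j+1}$. This fixes $P_{m_j}$ and the cells of level $j+1$. Each such cell still occupies a uniformly random position in a $2^{3a-1}\times2^{3a-1}$ array, so it lies in $Z_j$ with probability at most $8^{1-a}$.

Furthermore, $w_j\le\vartheta^aw_{j-a}$ for $j>a$, and $\sum_{j\le a}w_j\le2\vartheta^aw_0$. Using (4) and $\vartheta/8\le\gamma$, we deduce that

$$
\mathbb E\sum_jw_j\|1_{Z_j}P_{m_j}d\|^2\le16(\vartheta/8)^a\mathcal N(d)\le16\gamma^a\mathcal N(d). \tag{8}
$$

**Step 3: definition of the majorant.** Set

$$
\begin{aligned}
B_\tau(d)&=C_0\gamma^a\sum_lw_l\|P_ld\|^2+25\sum_jw_j\|1_{Z_j}P_{m_j}d\|^2+\nu\|d\|^2,\\
A_\tau(d)&=\sum_jd^\top P_{m_j}\widehat K_jP_{m_j}d+B_\tau(d).
\end{aligned}
$$

By (6), (7) and Assumption 2(2),

$$\|Hd\|^2\le A_\tau(d)\le\|Hd\|^2+2B_\tau(d).$$

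By (4) and (8), $\mathbb EB_\tau(d)\le C_1\gamma^a\mathcal N(d)+\nu\|d\|^2$ with $C_1=C_0+400$.

The terms involving $\widehat K_j$ or $Z_j$ split over the cells of level $j+3a$, and involve only sums at level $m_j$. The other terms are multiples of squared sums over single cells. Hence $A_\tau$ is hierarchical. $\square$

### 3.3 Tangent majorant of the regularization term

Let $z\in\mathcal X$ be the current image, let $x\in\mathcal X$, and set $d=x-z$. For each edge, we define two functions $\varphi_e^-$ and $\varphi_e^+$.

- In case (P), $\varphi_e^-=0$ and $\varphi_e^+=\psi_{\max}$.
- In case (S),
$$\varphi_e^-(t)=-\psi'(V_ez)t+\omega t^2,\qquad \varphi_e^+(t)=\psi(V_ez)+\psi'(V_ez)t+\omega t^2 .$$

In case (S), Taylor's formula shows that $\psi(V_ex)$ differs from its linearization at $z$ by at most $\frac\omega2(V_ed)^2\le\omega(d_{e^-}^2+d_{e^+}^2)$. Therefore

$$
0\le\varphi_e^-(d_{e^-})+\varphi_e^+(d_{e^+})-\psi(V_ex)\le
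\begin{cases}\psi_{\max}&\text{in case (P)},\\ 2\omega(d_{e^-}^2+d_{e^+}^2)&\text{in case (S)}.\end{cases} \tag{9}
$$

A *labeling* assigns to every edge a symbol $g_e\in\{d_{e^-},*\}$. The cost of an edge is

$$
\psi(V_ez+d_{e^+}-g_e)=\psi(V_ex)\quad\text{if }g_e\ne*,\qquad\quad
\varphi_e^-(d_{e^-})+\varphi_e^+(d_{e^+})\quad\text{if }g_e=* .
$$

A *run* is a maximal sequence of consecutive equal symbols. A labeling is *admissible* if, on every side of every cell, the edges of $\mathcal E$ crossing that side carry at most $r$ runs. Let $\Psi_\tau(x,z)$ be the smallest total cost of an admissible labeling.

**Lemma 2.** *Under Assumptions 1 and 2, $\Psi_\tau(x,z)\ge\Psi(x)$, with equality if $x=z$. Moreover,*

$$
\mathbb E\Psi_\tau(x,z)\le\Psi(x)+\frac{8\kappa c}{r}\Delta(x-z).
$$

*Proof.* The first inequality follows from (9). If $x=z$, the labeling $g\equiv0$ is admissible and gives equality.

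Call *line* the sequence of edges between two consecutive rows or two consecutive columns. Its *level* is the largest $\ell$ for which it separates cells of level $\ell$. This level is at most $T$, depends only on the component of $\tau$ transverse to the line, and is at least $j$ with probability $2^{-j}$ for $j\le T$. The other component of $\tau$ determines the dyadic intervals along the line. A labeling is admissible as soon as every line of level $\ell$ has at most $r$ runs on each dyadic interval of length $2^\ell$.

*Case (S).* Put $g_e=*$ on the lines whose level satisfies $2^\ell>r$, and $g_e=d_{e^-}$ elsewhere. This labeling is admissible, and each edge receives $*$ with probability at most $1/r$. By (9) and (3), the mean excess cost is at most $8\omega\|d\|^2/r\le8\kappa c\Delta(d)/r$.

*Case (P).* On each line, start from $g_e=d_{e^-}$. Call *break* a pair of consecutive distinct symbols. Initially, the total number of breaks over all lines is at most $\|Vd\|_0$.

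For $j=1,\dots,T$ in turn, erase every dyadic interval of length $2^j$ that has more than $r$ runs, by replacing all its symbols with $*$. An erasure removes at least $r$ breaks and creates at most two. Since $r\ge4$, there are at most $2\|Vd\|_0/r$ erasures in all. On a given line, this process does not depend on the transverse component of $\tau$.

On a line of level $\ell$, retain the symbols obtained after stage $\ell$. The resulting labeling is admissible. An erasure at stage $j$ affects at most $2^j$ edges and is retained with probability $2^{-j}$. The mean number of symbols $*$ is thus at most $2\|Vd\|_0/r$. By (9), the mean excess cost is at most $2\psi_{\max}\|Vd\|_0/r\le2c\Delta(d)/r$. $\square$

### 3.4 Hierarchical Majorize-Minimize algorithm

Given $\varepsilon\in(0,1)$, let $a$ be the smallest positive integer such that $C_1\kappa\gamma^a\le\varepsilon/2$, and let $r=\max\{4,\lceil16\kappa c/\varepsilon\rceil\}$. Define

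$$
\Theta_\tau(x,z)=\tfrac12\|Hz-y\|^2+(Hz-y)^\top H(x-z)+\tfrac12A_\tau(x-z)+\Psi_\tau(x,z).
$$

By Lemmas 1 and 2, $\Theta_\tau(\cdot,z)$ is a tangent majorant of $G$ at $z$: it is at least $G$ on $\mathcal X$ and equals $G$ at $z$. The following algorithm is deterministic.

> **Hierarchical MM algorithm.** Choose $x_0\in\mathcal X$. For all $k\ge0$:
>
> 1. For every $\tau\in\mathcal T$, compute a global minimizer $x_{k,\tau}$ of $\Theta_\tau(\cdot,x_k)$ over $\mathcal X$.
> 2. Let $x_{k+1}$ be one of these images with the smallest value of $G$.

**Lemma 3.** *With $p=8/\log_2(1/\gamma)$, one iteration can be performed in*

$$(qN)^{O((\kappa/\varepsilon)^p+\kappa c/\varepsilon)}$$

*operations. The implied constant depends only on $\vartheta$.*

*Proof.* Fix $\tau$ and $z$. We minimize jointly over $d$ and the labeling, by dynamic programming on the cells of the root that meet $\Omega$.

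A *state* of a cell consists of a signature and of the symbols on the edges leaving the cell, with at most $r$ runs per side. Each entry of the signature is an integer in $[-qN,qN]$. The number of states is therefore at most

$$(2qN+1)^{256^a}\big(n(2q+2)\big)^{4r}.$$

The state of a pixel $i$ specifies $d_i$ and the symbols on its incident edges. Discard it if $z_i+d_i\notin\{0,\dots,q\}$, or if $g_e\notin\{d_i,*\}$ for some edge with $e^-=i$. Otherwise, charge to it:

- the linear term of $\Theta_\tau$ in $d_i$, and the terms of $\frac12A_\tau$ attached to this pixel;
- $\varphi_e^\pm(d_i)$ for each edge with $g_e=*$ and $e^\pm=i$;
- $\psi(V_ez+d_i-g_e)$ for each edge with $g_e\neq*$ and $e^+=i$.

For a larger cell, enumerate the states of its children that agree on their common sides. They determine the signature and the outer symbols of the cell. Discard the combination if a side has more than $r$ runs. Otherwise, add the values of the children and the terms of $\frac12A_\tau$ attached to the cell. For each resulting state, store the smallest value found.

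Every cost is counted exactly once, and admissibility is checked on every cell. By induction, the best state of the root gives the minimum, and backtracking gives a minimizer.

There are at most $N(T+2)$ cells and $4^T\le64^{a+1}N$ shifts. The coefficients of $A_\tau$ are obtained by polynomially many sums of entries of the kernels. Finally, $256^a=O((\kappa/\varepsilon)^p)$. $\square$

## 4 Convergence results

**Lemma 4.** *Under Assumptions 1 and 2,*

$$
(\forall k\in\mathbb N)(\forall x\in\mathcal X)\qquad G(x_{k+1})\le G(x)+(\varepsilon+\eta)\Delta(x-x_k). \tag{10}
$$

*In particular, $(G(x_k))_{k\in\mathbb N}$ is nonincreasing.*

*Proof.* For every $\tau$,

$$G(x_{k+1})\le G(x_{k,\tau})\le\Theta_\tau(x_{k,\tau},x_k)\le\Theta_\tau(x,x_k).$$

Average over $\tau$ and set $d=x-x_k$. Lemmas 1 and 2 give

$$
G(x_{k+1})\le G(x)+C_1\gamma^a\mathcal N(d)+\nu\|d\|^2+\frac{8\kappa c}{r}\Delta(d).
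$$

Assumption 2(3) and the choice of $a$ and $r$ yield (10). Monotonicity follows by taking $x=x_k$. $\square$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $x_0\in\mathcal X$ be arbitrary.*

1. *If $\varepsilon+\eta\le1/8$, then for every $k\in\mathbb N$ such that $2^k\ge8\kappa G(x_0)/(\varepsilon w_0)$,*
$$
G(x_k)\le\big(1+20(\varepsilon+\eta)\big)\min_{\mathcal X}G .
$$
2. *Let $k$ be the first index such that $G(x_k)-G(x_{k+1})\le\varepsilon w_0/\kappa$. Then $k\le\kappa G(x_0)/(\varepsilon w_0)$, and $\widehat x=x_k$ satisfies*
$$
(\forall x\in\mathcal X)\qquad G(\widehat x)\le G(x)+(2\varepsilon+\eta)\Delta(x-\widehat x). \tag{11}
$$

*Proof.* (1) Let $x^*$ be a global minimizer, and set $G^*=G(x^*)$ and $\theta=\varepsilon+\eta$. By (10) and (2),

$$G(x_{k+1})\le(1+4\theta)G^*+4\theta\,G(x_k).$$

Since $4\theta\le1/2$, it follows that

$$
G(x_k)\le\frac{1+4\theta}{1-4\theta}G^*+2^{-k}G(x_0)\le(1+16\theta)G^*+\frac{\varepsilon w_0}{8\kappa}.
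$$

If $x_k=x^*$, there is nothing to prove. Otherwise $\|x_k-x^*\|\ge1$, so (3) and (2) give $w_0\le8\kappa G(x_k)$. Hence $(1-\varepsilon)G(x_k)\le(1+16\theta)G^*$. The result follows from $\varepsilon\le\theta\le1/8$.

(2) The bound on $k$ holds because $G\ge0$. By (10),

$$G(\widehat x)\le G(x)+(\varepsilon+\eta)\Delta(x-\widehat x)+\varepsilon w_0/\kappa .$$

For $x\ne\widehat x$, (3) gives $w_0/\kappa\le\Delta(x-\widehat x)$. For $x=\widehat x$, (11) is trivial. $\square$

The number of iterations in (1) is logarithmic in $G(x_0)/w_0$. In (2), it is polynomial when this ratio is polynomially bounded. In return, the error in (11) does not involve the residual $\|Hx-y\|^2$, which contains the energy of the noise. This has two consequences. The second follows from a standard model selection argument; see [Fan18] for denoising.

**Corollary 1.** *Let $\widehat x$ be as in Theorem 1(2).*

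1. *If $x^*\in\mathcal X$ satisfies $G(x)-G(x^*)>(2\varepsilon+\eta)\Delta(x-x^*)$ for every $x\in\mathcal X\setminus\{x^*\}$, then $\widehat x=x^*$.*
2. *Let $\psi$ be the $\ell_0$ penalty, let $\overline x\in\mathcal X$, and let $w$ be white Gaussian noise of variance $\sigma^2$. If $2\varepsilon+\eta\le1/8$ and $\lambda\ge8\sigma^2\ln(8qN)$, then with probability at least $1-1/N$,*
$$
\|H(\widehat x-\overline x)\|^2\le\lambda\big(13\|V\overline x\|_0+4\big).
$$

*Proof.* (1) Take $x=x^*$ in (11).

(2) At most $(8qN)^{s+1}$ vectors $d\in\{-q,\dots,q\}^\Omega$ satisfy $\|Vd\|_0=s$. By the Gaussian tail bound and a union bound, with probability at least $1-1/N$, the following holds for every $s$ and all such $d$:

$$
w^\top Hd\le2\sigma\|Hd\|\sqrt{(s+1)\ln(8qN)}\le\tfrac14\|Hd\|^2+\tfrac\lambda2(s+1).
$$

Take $d=\widehat x-\overline x$, $\widehat s=\|V\widehat x\|_0$ and $\overline s=\|V\overline x\|_0$, so that $s\le\widehat s+\overline s$. Inequality (11) at $x=\overline x$ implies

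$$
\tfrac12\|Hd\|^2-w^\top Hd+\lambda\widehat s\le\lambda\overline s+\tfrac18\big(\|Hd\|^2+\lambda\widehat s+\lambda\overline s\big).
$$

Combining the two inequalities gives $\|Hd\|^2+3\lambda\widehat s\le\lambda(13\overline s+4)$. $\square$

## 5 Application to image reconstruction

### 5.1 Observation model

Identify $d\in\mathbb R^\Omega$ with the function $f$ equal to $d_i$ on the square $i+[0,1)^2$ and to zero elsewhere. Let $\mathcal R_\theta f$ be its Radon projection at angle $\theta$. Given $M$ angles $\theta_l=l\pi/M$, with $0\le l<M$, a bin width $h>0$ and a weight $\beta>0$, set

$$
(Hd)_{l,k}=\sqrt{\frac{\beta\pi}{Mh}}\int_{kh}^{(k+1)h}\mathcal R_{\theta_l}f(s)\,ds .
$$

Only the bins that meet the image are kept. The *fully sampled* model is the limit $M\to\infty$, $h\to0$. Its Gram matrix $K^\circ$ is given by the classical identities [Natterer86]

$$
d^\top K^\circ d=\beta\int_0^\pi\|\mathcal R_\theta f\|_{L^2}^2\,d\theta=\beta\iint\frac{f(u)f(v)}{|u-v|}\,du\,dv=\frac\beta{2\pi}\int\frac{|\widehat f(\xi)|^2}{|\xi|}\,d\xi, \tag{12}
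$$

where $\widehat f(\xi)=\int f(u)e^{-\mathrm iu\cdot\xi}du$. Define the sampling ratio

$$
\mu=\frac{n/M+h}{\ell_*},\qquad \ell_*=\max\Big\{1,\ \min\Big\{\frac n2,\sqrt{\frac{\zeta}{\beta q^2}}\Big\}\Big\},
$$

with $\mu=0$ for the fully sampled model. Thus $\mu\le n/M+h$, and in case (P) a stronger regularization allows a coarser sampling.

### 5.2 Verification of the assumptions

In this section, $C,C_2,C_3,\dots$ denote positive absolute constants.

**Proposition 1.** *There is an absolute constant $\mu_0>0$ such that, if $\mu\le\mu_0$, Assumption 2 holds with $\vartheta=2$, $w_j=C_2\beta2^j$, $\kappa\le C$ and $\eta\le C\mu$.*

*Proof.* **Smoothness.** Let $L=\lceil\log_2n\rceil+2$. Fix a $C^2$ function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,+\infty)$. Set

$$\chi_0(u)=\chi(|u|),\qquad \chi_j(u)=\chi(2^{-j}|u|)-\chi(2^{1-j}|u|)\quad(j\ge1).$$

Let $K_j(i,i')$ be the integral of $\beta\chi_j(u-v)/|u-v|$ over $u$ in pixel $i$ and $v$ in pixel $i'$. By (12), $\sum_{j\le L}K_j=K^\circ$ on $\Omega\times\Omega$. The support condition holds because $\chi_j$ vanishes for $|u|\ge2^j$.

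For $j\ge1$, the derivatives of order $k\le2$ of $\chi_j(u)/|u|$ are $O(2^{-j(1+k)})$. For $j=0$, this function is integrable, so $K_0=O(\beta)$. Assumption 2(1) follows with $w_j=C_2\beta2^j$.

**Ellipticity of $K^\circ$.** Let $\widehat d$ be the Fourier series of $d$. On $[-\pi,\pi]^2$, the frequency response of $b_j$ satisfies

$$|\widehat b_j(\xi)|^2\le\min\big(1,\pi^24^{-j}\|\xi\|_\infty^{-2}\big).$$

Hence $\sum_j2^j|\widehat b_j(\xi)|^2\le C/|\xi|$. On the same square, $|\widehat f|\ge(2/\pi)^2|\widehat d|$. Parseval's identity and (12) give

$$
\mathcal N(d)\le C_3\,d^\top K^\circ d. \tag{13}
$$

**Angular sampling.** Write $\vec\theta=(\cos\theta,\sin\theta)$. For an even measurable function $\Lambda\colon\mathbb R\to[0,1]$, set

$$I_\Lambda(\theta)=\frac1{2\pi}\int_{\mathbb R}\Lambda(t)|\widehat f(t\vec\theta)|^2dt .$$

The Fourier slice theorem gives $I_1(\theta)=\|\mathcal R_\theta f\|^2_{L^2}$.

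For fixed $t$, the derivative of $|\widehat f(t\vec\theta)|^2$ with respect to $\theta$ is at most $2|t|\,|\widehat f|\,|\nabla\widehat f|$ in modulus. Bound the error of the Riemann sum by $\pi/M$ times the total variation, then integrate in $t$. This gives

$$
\Big|\frac\pi M\sum_lI_\Lambda(\theta_l)-\int_0^\pi I_\Lambda(\theta)\,d\theta\Big|\le\frac1M\int_{\mathbb R^2}|\widehat f|\,|\nabla\widehat f|\le C\frac nM\|d\|^2. \tag{14}
$$

The last step uses Plancherel's identity and the fact that $f$ is supported in $[0,n]^2$.

**Detector sampling.** Let $\Pi$ be the averaging over bins, so that

$$\|Hd\|^2=\frac{\beta\pi}M\sum_l\|\Pi\mathcal R_{\theta_l}f\|_{L^2}^2 .$$

For $\phi\in L^2(\mathbb R)$,

$$
\|\phi\|^2-\|\Pi\phi\|^2=\sum_{\text{bins }U}\frac1{2h}\iint_{U^2}|\phi(s)-\phi(s')|^2\,ds\,ds'\le\sup_{|t|\le h}\|\phi(\cdot+t)-\phi\|^2 .
$$

For $\phi=\mathcal R_\theta f$, the right-hand side is at most $4I_\Lambda(\theta)$, with $\Lambda(t)=\min(h^2t^2/4,1)$. Since $\Lambda(t)\le h|t|/2$, we have $\int_0^\pi I_\Lambda\le\pi h\|d\|^2$. Applying (14) to this function and to the constant $1$, we obtain Assumption 2(2) with

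$$\nu=C_4\beta(n/M+h).$$

**Absorbing the remainder.** We claim that, for $d\in\{-q,\dots,q\}^\Omega$,

$$
\beta\|d\|^2\le\frac C{\ell_*}\big(\mathcal N(d)+\zeta\|Vd\|_0\big). \tag{15}
$$

If $\ell_*<2$, this follows from $w_0\|d\|^2\le\mathcal N(d)$. Otherwise choose $\ell=2^j\in(\ell_*/2,\ell_*]$. Then $\ell\le n/2$ and $\beta q^2\ell^2\le\zeta$.

Let $\Omega'=\{0,\dots,n-\ell\}^2$. Two points $v,v'$ of $\{0,\dots,\ell-1\}^2$ are joined within this square by a lattice path with fewer than $2\ell$ steps. Each step, translated by $i\in\Omega'$, is a jump of $d$ for at most $\|Vd\|_0$ values of $i$. Therefore

$$\sum_{i\in\Omega'}|d_{i+v}-d_{i+v'}|^2\le8q^2\ell\|Vd\|_0 .$$

Averaging over $v'$ and using convexity, we get

$$\sum_{i\in\Omega'}d_{i+v}^2\le2\|b_j*d\|^2+16q^2\ell\|Vd\|_0 .$$

The four sets $\Omega'+v$, with $v\in\{0,\ell-1\}^2$, cover $\Omega$. Since $C_2\beta\ell\|b_j*d\|^2\le\mathcal N(d)$, (15) follows.

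By (15), $\nu\|d\|^2\le C_5\mu(\mathcal N(d)+\zeta\|Vd\|_0)$. Together with (13), this gives

$$
\mathcal N(d)\le C_3\|Hd\|^2+C_3C_5\mu\big(\mathcal N(d)+\zeta\|Vd\|_0\big).
$$

If $C_3C_5\mu\le1/2$, Assumption 2(3) holds with $\kappa=\max(2C_3,1)$ and $\eta=C_5(\kappa+1)\mu$. $\square$

### 5.3 Results

**Theorem 2.** *There exist absolute constants $\mu_1>0$ and $C$ with the following property. Let $H$ be the Radon operator of Section 5.1, with $\mu\le\mu_1$. Let $\psi$ satisfy Assumption 1, and set $c=\psi_{\max}/\psi_{\min}$ in case (P) and $c=\omega/\beta$ in case (S). For every $y$, every $x_0\in\mathcal X$ and every $\varepsilon\in(0,1)$, the hierarchical MM algorithm with parameter $\varepsilon/40$ computes $x\in\mathcal X$ such that*

$$
G(x)\le(1+\varepsilon+C\mu)\min_{\mathcal X}G .
$$

*It uses $O\big(\log(2+G(x_0)/(\varepsilon\beta))\big)$ iterations, each costing $(qN)^{O(\varepsilon^{-16}+c/\varepsilon)}$ operations.*

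*Proof.* Choose $\mu_1\le\mu_0$ small enough for Proposition 1 to give $\eta\le1/16$. Apply Theorem 1(1) and Lemma 3, with $\gamma=2^{-1/2}$ and $p=16$. $\square$

For the fully sampled model, this is a polynomial-time approximation scheme. With the $\ell_0$ penalty, the degree depends only on $\varepsilon$. With any of the potentials (1), it depends only on $\varepsilon$ and $q$, and not on $\lambda$, $\delta$ or $\beta$.

**Remark 1 (continuous gray levels).** Consider the box $[0,255]^N$, with the $\ell_0$ penalty or with a potential satisfying (S). Round an image $x$ to the nearest point $x'$ of the grid of step $t=255/q$.

Rounding creates no new jump. In case (S), nonnegativity of $\psi$ gives $|\psi'|\le\sqrt{2\omega\psi}$, and hence $\sqrt{\psi(s+u)}\le\sqrt{\psi(s)}+\sqrt{\omega/2}\,|u|$. Therefore

$$
G(x')\le(1+\varepsilon)G(x)+(1+1/\varepsilon)\big(\|H\|^2/8+\omega\big)Nt^2,
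$$

where the term $\omega$ is absent for the $\ell_0$ penalty. After rescaling the step to one, neither $c$ nor $\mu$ depends on $q$. Theorem 2 thus extends to the box, with an extra factor $1+\varepsilon$ and an additive error $O(q^{-2})$, at a cost polynomial in $q$.

**Remark 2 (a sampling condition is needed).** Deciding whether a binary image has prescribed row, column and diagonal sums is strongly NP-complete [Gardner99]. Let $H$ compute these sums, let $q=1$, and take the $\ell_0$ penalty with $\lambda=N^{-k-1}/8$.

The minimum of $G$ is at most $N^{-k}/4$ if such an image exists, and at least $1/2$ otherwise. With these three views, no polynomial-time algorithm can therefore achieve a ratio $N^k$, for any fixed $k$, unless $\mathrm P=\mathrm{NP}$.

## 6 Conclusion

For smooth elliptic observation kernels, non-locality does not prevent near-global minimization of edge-preserving criteria. Hierarchical tangent majorants bring the MM iterates within a factor $1+20(\varepsilon+\eta)$ of the global minimum, when $\varepsilon+\eta\le1/8$. For finely sampled tomography, $\eta$ is at most proportional to the sampling ratio.

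This is a complexity result, and no numerical performance is claimed. In particular, the constants do not give a guarantee at the sampling used in the experiment of [Chouzenoux12]. The following questions remain open:

- reducing the cost to a practical level;
- treating limited-angle data, and sampling ratios of order one;
- handling the $\ell_0$ penalty in three dimensions, where the patching argument of Lemma 2 does not apply.

## Bibliography

[Alexeev10] B. Alexeev and R. Ward. On the complexity of Mumford-Shah-type regularization, viewed as a relaxed sparsity constraint. *IEEE Trans. Image Process.*, 19(10):2787–2789, 2010.

[Arora98] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5):753–782, 1998.

[Baker94] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1):153–180, 1994.

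[Beylkin91] G. Beylkin, R. Coifman and V. Rokhlin. Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.*, 44(2):141–183, 1991.

[Boykov01] Y. Boykov, O. Veksler and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Mach. Intell.*, 23(11):1222–1239, 2001.

[Chouzenoux12] E. Chouzenoux, J.-C. Pesquet and A. Repetti. A memory gradient algorithm for non-convex regularization with applications to image restoration. *SIAM Conference on Imaging Science*, 2012.

[Chouzenoux13] E. Chouzenoux, A. Jezierska, J.-C. Pesquet and H. Talbot. A Majorize-Minimize subspace approach for $\ell_2$-$\ell_0$ image regularization. *SIAM J. Imaging Sci.*, 6(1):563–591, 2013.

[Fan18] Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.*, 46(6B), 2018.

[Gardner99] R. J. Gardner, P. Gritzmann and D. Prangenberg. On the computational complexity of reconstructing lattice sets from their X-rays. *Discrete Math.*, 202:45–71, 1999.

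[Jung09] K. Jung, P. Kohli and D. Shah. Local rules for global MAP: when do they work? *Advances in Neural Information Processing Systems*, 2009.

[Kiefer21] L. Kiefer, M. Storath and A. Weinmann. Iterative Potts minimization for the recovery of signals with discontinuities from indirect measurements: the multivariate case. *Found. Comput. Math.*, 21, 2021.

[Merino26] P. Merino, D. Riera and D. Villacís. DC optimization for quasinormed total variation image reconstruction. arXiv:2611.36587, 2026.

[Natterer86] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[Nazarov03] F. Nazarov, S. Treil and A. Volberg. The $Tb$-theorem on non-homogeneous spaces. *Acta Math.*, 190:151–239, 2003.

[Storath15] M. Storath, A. Weinmann, J. Frikel and M. Unser. Joint image reconstruction and segmentation using the Potts model. *Inverse Problems*, 31(2), 2015.

[Xu21] S. Xu and Z. Fan. Iterative alpha expansion for estimating gradient-sparse signals from linear measurements. *J. R. Stat. Soc. Ser. B*, 83(2), 2021.
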